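\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\bm H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{Dirichlet boundary control of Stokes flows on varying domains:\\ all limits of the $L^2$ problem and stability in the energy space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Dirichlet boundary control of the 2D Stokes equations on simply connected polygons that converge to a smooth simply connected domain. No bound on their angles or perimeters is assumed. With energy regularization, the optimal states always converge to the optimal state of the limit domain. With $L^2$ regularization they need not, and we determine all possible limits. Along a subsequence one obtains a control problem whose cost is dual to $\int_\Gamma|t|^2ds+\int_\Gamma\beta(x,t)\,d\mu$, where $\mu$ is a measure vanishing on polar sets and $\beta(x,\cdot)$ is a quadratic form with values in $[0,\infty]$. Conversely, every such problem is the limit for some sequence of polygons. Thus roughness never makes the control more expensive in the limit, but it can replace the $L^2$ cost by any smaller anisotropic weighted $L^2$ cost, or remove it altogether. For boundaries that are uniformly Lipschitz graphs, the correct limit is obtained for all targets if and only if the perimeters converge to the perimeter of the limit. In particular, pixel approximations always lead to a wrong limit problem.
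\end{abstract}

\section{Introduction}

A flow is usually controlled through the walls that contain it, and these walls are known only approximately. A real wall is rough, and a computation replaces it by a polygon or by the edge of a set of grid cells. One would therefore like an optimal control problem to change little when the boundary is moved by a small distance. For Dirichlet boundary control, this turns out to depend on how the control is penalized.

The most common penalty is the $L^2(\Gamma)$ norm. For scalar elliptic equations on a fixed polygon or polyhedron there is a detailed error analysis; see \cite{CR,AMPR,PV} and their references. Curved domains are treated in \cite{DGH}. The effect of changing the domain was isolated by Casas and Soko\l owski \cite{CS}, who proved convergence of the optimal controls when a smooth convex domain is replaced by inscribed polygons. The sharpness of their estimate is discussed in \cite{CGM}. The main alternative is to penalize the energy of the extension of the control, as in \cite{OPS,Wi}.

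For Stokes flows in polygons, the two penalties were compared by Gong, Mateos, Singler and Zhang \cite{GMSZ}, building on \cite{GHMSZ}. They showed that the $L^2$ optimal control contains the product of the adjoint pressure and the normal vector, and so can jump at a convex corner. The optimal control in the energy space is continuous. Their result raises a further question. If the optimal control reacts to every corner, what is left of the problem when the corners become small and numerous?

In this work we answer that question for smooth simply connected limit domains in the plane. We prove that the energy space problem is stable, and we identify exactly the set of limits of the $L^2$ problem. This set is very large. The pressure term found in \cite{GMSZ} is our main tool for reaching all of it.

We now formulate the problems. A bounded simply connected domain $G\subset\R^2$ is called \emph{admissible} if its boundary is a simple closed polygon or a $C^\infty$ Jordan curve. We identify $\R^2$ with $\mathbb C$, write $n$ for the outer normal and $\tau=in$ for the tangent, and reserve the dot for the Euclidean inner product. Functions on $G$ are extended by zero. The symbols $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ denote the $L^2$ norm and inner product on a domain or curve $A$, and we omit $A$ when $A=\R^2$. We set $\curl\psi=(\partial_2\psi,-\partial_1\psi)$, and $\bm V^s(\partial G)$ is the space of fields in $H^s(\partial G)^2$ with zero total flux.

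Given a control $u$, the state $y_u$ solves
\[
-\Delta y+\nabla p=0,\quad \nabla\cdot y=0\quad\text{in }G,\qquad y=u\quad\text{on }\partial G.
\]
Fix $\alpha>0$. For a target $y_d\in L^2(\R^2)^2$, the two problems of \cite{GMSZ} are
\begin{align}
&\min_{u\in \bm V^0(\partial G)}\ \frac12\|y_u-y_d\|_G^2+\frac\alpha2\|u\|_{\partial G}^2,\label{P0}\\
&\min_{u\in \bm V^{1/2}(\partial G)}\ \frac12\|y_u-y_d\|_G^2+\frac\alpha2\|\nabla y_u\|_G^2.\label{P12}
\end{align}
Throughout, $\Omega$ is a \emph{smooth} admissible domain with boundary $\Gamma$. For admissible domains $\Omega_k$ with boundaries $\Gamma_k$, we write $\Omega_k\to\Omega$ if every compact subset of $\Omega$ lies in $\Omega_k$, and every neighborhood of $\overline\Omega$ contains $\overline\Omega_k$, for large $k$. Nothing else is required of $\Gamma_k$.

Section \ref{S2} proves a compactness result for adjoint states that is independent of the shape of $\Gamma_k$. In Section \ref{S3} we state the main result, Theorem \ref{main}, and prove its first half: every limit of \eqref{P0} belongs to an explicit class of relaxed problems. Section \ref{S4} shows that \eqref{P12} is stable. In Section \ref{S5} we show that for uniformly Lipschitz graphs \eqref{P0} is stable if and only if $|\Gamma_k|\to|\Gamma|$. In Section \ref{S6} we construct polygons that produce any prescribed relaxed problem. Examples are given in Section \ref{S7}.

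\begin{remark}
The model for Theorem \ref{main} is the description of limits of Dirichlet problems by capacitary measures, due to Dal Maso and Mosco \cite{DM}. Vector valued functionals of the type we obtain were studied in \cite{DDV}, and they describe the friction laws generated by slip on rough walls \cite{BFN}. Excess perimeter is known to change Robin boundary conditions \cite{DD}. The stability of biharmonic Steklov problems, which are related by duality to $L^2$ control of the Laplace equation, is studied in \cite{FL}. The difficulty in our setting is that the boundary functional acts on the traction of the adjoint flow. The pressure and vorticity that make up this traction have no uniform $H^1$ bound, and there is no uniform inf-sup constant. We are not aware of an earlier description of the limits of \eqref{P0}.
\end{remark}

\section{Regularity and compactness results}\label{S2}

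For an admissible domain $G$, define the space of adjoint pairs
\[
X(G)=\{w=(z,q)\in H_0^1(G)^2\times L^2(G):\ \nabla\cdot z=0,\ \ g:=-\Delta z+\nabla q\in L^2(G)^2\}.
\]
The pressure is not normalized. With each $w$ we associate its source $g$, its stream function $\psi\in H^2_0(G)$, for which $z=\curl\psi$, and
\[
\omega=-\Delta\psi,\qquad f=q-i\omega,\qquad t=\partial_nz-qn .
\]
Subscripts and primes on $w$ carry over to these quantities.

Every $w\in X(G)$ lies in $W^{2,4/3}(G)^2\times W^{1,4/3}(G)$. For polygons this holds because the singular exponents have real part greater than $1/2$; see \cite[Section 7.3]{Gr}. Hence $\nabla z$ and $q$ belong to $L^4(G)$, they have traces in $L^2(\partial G)$, and their products belong to $W^{1,1}(G)$. This justifies the integrations by parts below. On $\partial G$ we have $\nabla z=\omega\,\tau\otimes n$. With $2\bar\partial=\partial_1+i\partial_2$, it follows that
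\begin{equation}\label{complex}
2\bar\partial f=g\quad\text{in }G,\qquad t=\omega\tau-qn=-fn\quad\text{on }\partial G.
\end{equation}
As in \cite{GMSZ}, the state of a control $u\in\bm V^0(\partial G)$ is defined by transposition:
\begin{equation}\label{transp}
(y_u,g)=-\langle u,t\rangle_{\partial G}\qquad\forall w\in X(G).
\end{equation}

On the smooth domain $\Omega$, classical regularity theory \cite[Chapter IV]{Ga} shows that $X(\Omega)$ consists of all pairs with $\psi\in H^3(\Omega)\cap H_0^2(\Omega)$ and $q\in H^1(\Omega)$. It is a Hilbert space, and $(\|g\|^2+\|t\|_\Gamma^2)^{1/2}$ is an equivalent norm. By the trace theorem, $w\mapsto t$ maps $X(\Omega)$ onto
\[
\HH:=H^{1/2}(\Gamma)^2,
\]
and its kernel $X_0$ is the closure of the smooth pairs for which $\psi$ and $q$ have compact support. In particular, \eqref{transp} defines $y_u\in L^2(\Omega)^2$ for every $u\in\bm V^{-1/2}(\Gamma)$.

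The next estimate takes the place of a uniform inf-sup condition.

\begin{lemma}\label{L3}
For every admissible $G$ and every $w\in X(G)$,
\[
\|f\|_{L^3(G)}\leqslant C(\|g\|+\|t\|_{\partial G}),
\]
where $C$ depends only on an upper bound for the diameter of $G$.
\end{lemma}
\begin{proof}
By \eqref{complex}, the zero extensions satisfy
\begin{equation}\label{dbar}
2\bar\partial f=g-fn\,ds,\qquad 2\bar\partial(f^2)=2fg-f^2n\,ds\qquad\text{in }\mathcal D'(\R^2),
\end{equation}
where $ds$ is the length measure on $\partial G$. So $f^2$ is the convolution of the Cauchy kernel $1/(2\pi x)$ with a measure of total variation at most $2\|f\|\|g\|+\|t\|^2_{\partial G}$. The kernel is locally in $L^{3/2}$. Therefore
\[
\|f\|_{L^3}^2\leqslant C\big(\|f\|_{L^3}\|g\|+\|t\|_{\partial G}^2\big),
\]
and the result follows.
\end{proof}

Let $\Omega_k\to\Omega$. A sequence $w_k\in X(\Omega_k)$ is called \emph{bounded} if $\|g_k\|+\|t_k\|_{\Gamma_k}$ is bounded. We write $w_k\to w$ if the sequence is bounded, $z_k\to z$ in $H^1(\R^2)^2$, and $q_k\to q$ in $L^2(\R^2)$.

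\begin{lemma}\label{compact}
Every bounded sequence has a convergent subsequence. If $w_k\to w$, then $w\in X(\Omega)$, $g_k\rightharpoonup g$ in $L^2(\R^2)^2$, and
\begin{equation}\label{three}
f_kn\,ds|_{\Gamma_k}\to fn\,ds|_\Gamma,\qquad f_k^2n\,ds|_{\Gamma_k}\to f^2n\,ds|_\Gamma,\qquad \omega_k^2n\,ds|_{\Gamma_k}\to\omega^2n\,ds|_\Gamma
\end{equation}
in $\mathcal D'(\R^2)$. Moreover,
\begin{equation}\label{lsc}
\liminf\|t_k\|_{\Gamma_k}^2\geqslant\|t\|_\Gamma^2.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{L3}, $f_k$ is bounded in $L^3(\R^2)$. By \eqref{complex} and interior regularity it is bounded in $H^1_{\rm loc}(\Omega)$. Hence a subsequence converges in $L^2_{\rm loc}(\Omega)$, and the $L^3$ bound upgrades this to convergence in $L^2(\R^2)$. Since $\|\nabla(z_k-z_l)\|=\|\omega_k-\omega_l\|$, the velocities converge in $H^1(\R^2)^2$. Their limit vanishes outside $\overline\Omega$ and so lies in $H_0^1(\Omega)^2$. Any weak cluster point of $g_k$ vanishes outside $\overline\Omega$ and equals $-\Delta z+\nabla q$ in $\Omega$. Thus $w\in X(\Omega)$ and $g_k\rightharpoonup g$.

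The first two limits in \eqref{three} follow from \eqref{dbar}. For the third, let $V$ be a smooth vector field and test the equation with $(V\cdot\nabla)z$. This gives the Rellich identity (cf.\ \cite{FKV})
\[
\frac12\int_{\partial G}\omega^2\,V\cdot n=\int_G\Big(\partial_lz_i\,\partial_lV_j\,\partial_jz_i-\tfrac12|\nabla z|^2\,\nabla\cdot V-q\,\partial_iV_j\,\partial_jz_i-g\cdot(V\cdot\nabla)z\Big),
\]
with summation over repeated indices. Every term on the right passes to the limit. Finally, $\|t_k\|^2_{\Gamma_k}$ is the total variation of $f_k^2n\,ds$, which gives \eqref{lsc}.
\end{proof}

We also need some standard facts on the capacity of $H^{1/2}(\Gamma)$; see \cite[Chapter 2]{FOT}. Sets of zero capacity are called polar, and ``q.e.'' means outside a polar set. Points are polar. We always use quasi-continuous Borel representatives, which are continuous off open sets of arbitrarily small capacity. A sequence that converges in $H^{1/2}(\Gamma)$ has a subsequence that converges q.e. A finite nonnegative Borel measure that vanishes on polar sets will be called \emph{diffuse}. A Borel set that is null for all diffuse measures is polar.

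\section{Limits of Stokes Dirichlet boundary control in $\bm V^0(\Gamma)$}\label{S3}

By a quadratic form we mean a function that is the square of a Hilbertian seminorm on a subspace, called its domain, and is $+\infty$ elsewhere. We use the same letter for the associated bilinear form.

\begin{definition}\label{classQ}
The class $\QQ(\Omega)$ consists of the quadratic forms
\begin{equation}\label{Qform}
Q(t)=\int_\Gamma|t|^2\,ds+\int_\Gamma\beta(x,t(x))\,d\mu(x),\qquad t\in\HH,
\end{equation}
where $\mu$ is a diffuse measure, $\beta:\Gamma\times\R^2\to[0,\infty]$ is Borel, and each $\beta(x,\cdot)$ is a quadratic form. The \emph{relaxed problem} associated with $Q$ is
\begin{equation}\label{PQ}
\min_{u\in\bm V^{-1/2}(\Gamma)}\ \frac12\|y_u-y_d\|_\Omega^2+\frac\alpha2\,C_Q(u),\qquad C_Q(u)=\sup_{t\in\HH}\big\{2\langle u,t\rangle_\Gamma-Q(t)\big\}.
\end{equation}
\end{definition}

Each $Q\in\QQ(\Omega)$ is lower semicontinuous on $\HH$ by Fatou's lemma. Being convex, it is also weakly lower semicontinuous. The choice $Q_0(t)=\|t\|_\Gamma^2$ gives back \eqref{P0}. In general $C_Q(u)\leqslant\|u\|_\Gamma^2$.

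We first state the main result. Unique solvability of \eqref{PQ} is part of Lemma \ref{dual}.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be bounded, smooth and simply connected, and let $\alpha>0$.
\begin{itemize}
\item[(a)] Let $\Omega_k\to\Omega$ be any sequence of admissible domains. There are a subsequence and a form $Q\in\QQ(\Omega)$ with the following property. For every target $y_d$, the optimal states of \eqref{P0} on $\Omega_k$ converge weakly in $L^2(\R^2)^2$ to the optimal state of \eqref{PQ}, and the optimal values converge to that of \eqref{PQ}.
\item[(b)] For every $Q\in\QQ(\Omega)$ there are admissible polygons $\Omega_k\to\Omega$ for which this convergence holds along the whole sequence, and the states converge strongly. The domains $\Omega_k$ can also be chosen smooth.
\end{itemize}
\end{theorem}

Part (a) is proved in this section and part (b) in Section \ref{S6}.

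\subsection{The dual problem}

\begin{lemma}\label{dual}
Consider either \eqref{P0} on an admissible domain $G$, with $Q(t)=\|t\|_{\partial G}^2$, or \eqref{PQ} on $G=\Omega$. The functional
\[
\Phi(w)=\|g+y_d\|_G^2+\alpha^{-1}Q(t)
\]
has a unique minimizer $w\in X(G)$. The control problem has a unique solution. Its state is $y=g+y_d|_G$, and its value is $\frac12(\|y_d\|_G^2-\min\Phi)$. The operator $S(G,Q):y_d\mapsto y$ is self-adjoint on $L^2(\R^2)^2$, and
\begin{equation}\label{Sform}
0\leqslant(S(G,Q)y_d,y_d)=\min\Phi\leqslant\|y_d\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The pairs with $Q(t)<\infty$ form a Hilbert space for the inner product $(g,g')+\alpha^{-1}Q(t,t')$. So the minimizer exists, is unique, and is characterized by
\begin{equation}\label{euler}
(y,g')+\alpha^{-1}Q(t,t')=0\qquad\text{whenever }Q(t')<\infty .
\end{equation}
This equation gives the symmetry of $S(G,Q)$ and \eqref{Sform}.

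For \eqref{P0} put $u=t/\alpha$. For \eqref{PQ}, the functional $w'\mapsto-(y,g')$ vanishes on $X_0$, so it equals $\langle u,t'\rangle_\Gamma$ for a unique $u\in H^{-1/2}(\Gamma)^2$. In both cases the choice $w'=(0,1)$ shows that $u$ has zero flux, and then $y=y_u$. The objective at any control $v$ is at least
\[
(y_v-y_d,g)-\tfrac12\|g\|^2+\langle v,t\rangle-\tfrac1{2\alpha}Q(t)=\tfrac12\big(\|y_d\|_G^2-\Phi(w)\big),
\]
where we used \eqref{transp}. By \eqref{euler}, $\langle u,t'\rangle=Q(t/\alpha,t')$ on the domain of $Q$, so equality holds for $v=u$. Uniqueness follows from strict convexity; for \eqref{PQ}, note that $u\mapsto y_u$ is injective.
\end{proof}

We abbreviate the solution operator of \eqref{P0} by $S(G)$. The next result shows that every additional term in \eqref{Qform} changes the solution.

\begin{corollary}\label{strict}
Let $Q\in\QQ(\Omega)$. The value of \eqref{PQ} never exceeds that of \eqref{P0} on $\Omega$. If $Q\ne Q_0$, then for all targets outside a proper closed subspace of $L^2(\R^2)^2$ the value is strictly smaller and the optimal states differ.
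\end{corollary}
\begin{proof}
By \eqref{Sform}, $S(\Omega,Q)-S(\Omega)$ is positive semidefinite. It suffices to show that it vanishes only if $Q=Q_0$, since its kernel is then the required subspace. Suppose it vanishes. Then the two dual functionals have the same minimum for every target. Since $Q\geqslant Q_0$, they have the same minimizer, and $Q(t)=Q_0(t)$ there.

Any $w\in X(\Omega)$ whose traction has zero flux is the minimizer for $Q_0$ and the target $y_{t/\alpha}-g$. Constant fields have zero flux. Hence $\beta(x,e_1)=\beta(x,e_2)=0$ for $\mu$-a.e.\ $x$, and $Q=Q_0$.
\end{proof}

We will use the following criterion for strong convergence.

\begin{lemma}\label{mosco}
Let $\Omega_k\to\Omega$, let $(\Omega_k,Q_k)$ be problems of either type in Lemma \ref{dual}, and let $Q\in\QQ(\Omega)$. Assume:
\begin{itemize}
\item[(M1)] If $w_k\to w$, then $\liminf Q_k(t_k)\geqslant Q(t)$.
\item[(M2)] For each $w$ in a subset of $\{Q(t)<\infty\}$ that is dense for the norm $(\|g\|^2+Q(t))^{1/2}$, there are $w_k\in X(\Omega_k)$ with $\|g_k-g\|\to0$ and $\limsup Q_k(t_k)\leqslant Q(t)$.
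\end{itemize}
Then $S(\Omega_k,Q_k)\to S(\Omega,Q)$ strongly.
\end{lemma}
\begin{proof}
Fix $y_d$. By (M2), $\limsup\min\Phi_k\leqslant\min\Phi$. The minimizers $w_k$ are bounded, so we may assume $w_k\to w$. The states converge weakly, and by (M1) both terms of $\Phi_k$ satisfy a lower limit inequality. Hence $w$ minimizes $\Phi$ and both terms converge. In particular, the norms of the states converge.
\end{proof}

\subsection{Locality of the limit}

\begin{lemma}\label{local}
Let $\Omega_k\to\Omega$. There are a subsequence and a lower semicontinuous quadratic form $Q\geqslant Q_0$ on $\HH$, with domain $D$, such that:
\begin{itemize}
\item[(i)] If $w_k\to w$, then $Q(t)\leqslant\liminf\big(\alpha\|g_k-g\|^2+\|t_k\|^2_{\Gamma_k}\big)$.
\item[(ii)] For each $w\in X(\Omega)$ with $t\in D$ there are $w_k\to w$ with $\alpha\|g_k-g\|^2+\|t_k\|^2_{\Gamma_k}\to Q(t)$.
\item[(iii)] If $\chi\in C^\infty(\Gamma)$ is real and $t,t'\in D$, then $\chi t\in D$ and $Q(\chi t,t')=Q(t,\chi t')$.
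\end{itemize}
\end{lemma}
\begin{proof}
On $H^1(\R^2)^2\times L^2(\R^2)$ let $a_k(w)=\alpha\|g\|^2+\|t\|^2_{\Gamma_k}$ for $w\in X(\Omega_k)$, and $a_k=\infty$ otherwise. A subsequence converges in the sense of De Giorgi to a lower semicontinuous quadratic form $a$; see \cite[Chapters 8 and 11]{Dal}. By Lemma \ref{compact}, $a=\infty$ outside $X(\Omega)$.

On $X(\Omega)$ put $b(w)=a(w)-\alpha\|g\|^2$. If $w_k\to w$, then $\|g_k\|^2=\|g\|^2+\|g_k-g\|^2+o(1)$. So (i) and (ii) hold with $b(w)$ in place of $Q(t)$, and $b(w)\geqslant\|t\|_\Gamma^2$ by \eqref{lsc}. Thus $b$ is a lower semicontinuous quadratic form on $X(\Omega)$. It vanishes on compactly supported pairs, as we see by taking $w_k=w$, and hence on $X_0$. Therefore $b(w)=Q(t)$ depends only on $t$. The form $Q$ is lower semicontinuous because $w\mapsto t$ has a bounded right inverse.

To prove (iii), define $\chi\circ w=(\curl(\chi\psi),\chi q)$ for $\chi\in C_c^\infty(\R^2)$. This operation preserves each space $X(\Omega_k)$. Here we use simple connectivity, which makes $\psi$ vanish on all of $\Gamma_k$. The traction of $\chi\circ w$ is $\chi t$, and its source is
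\[
\chi g-2(\nabla\chi\cdot\nabla)z-z\Delta\chi-\Delta(\psi\curl\chi)+q\nabla\chi .
\]
If $w_k\to w$, all terms but the first converge strongly in $L^2$. Hence $\chi\circ w_k\to\chi\circ w$, and the difference of their sources is $\chi(g_k-g)+o(1)$ in $L^2$.

Let $\chi_1,\chi_2\in C^\infty(\Gamma)$ satisfy $\chi_1^2+\chi_2^2=1$, and extend them to $\R^2$ with $\chi_1^2+\chi_2^2\leqslant1$. Applying the operation to sequences from (ii), and then using (i), gives
\[
Q(\chi_1t)+Q(\chi_2t)\leqslant Q(t),\qquad Q(\chi_1t_1+\chi_2t_2)\leqslant Q(t_1)+Q(t_2).
\]
So the form $(t_1,t_2)\mapsto Q(t_1)+Q(t_2)-Q(\chi_1t_1+\chi_2t_2)$ is nonnegative on $D\times D$ and vanishes at $(\chi_1t,\chi_2t)$. By the Cauchy--Schwarz inequality, this pair is orthogonal to $(t',0)$. That is, $Q(\chi_1t,t')=Q(t,\chi_1t')$. Any smooth function of modulus less than one can serve as $\chi_1$, and (iii) follows by scaling.
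\end{proof}

\subsection{Integral representation}

The following lemma is a variant of the representation theorem in \cite{DDV}. We give a direct proof.

\begin{lemma}\label{repr}
A lower semicontinuous quadratic form $Q\geqslant Q_0$ on $\HH$ with property (iii) of Lemma \ref{local} belongs to $\QQ(\Omega)$.
\end{lemma}
\begin{proof}
The form $P=Q-Q_0$ is weakly lower semicontinuous and satisfies (iii). Its domain $D$ is a Hilbert space with squared norm $\|t\|_{\HH}^2+P(t)$. For smooth $\chi>0$ we have $P(\chi t,t)=P(\sqrt\chi\,t)\geqslant0$. Hence there are measures $\nu_t\geqslant0$, and by polarization signed measures $\nu_{t,t'}$, with
\[
P(\chi t,t')=\int\chi\,d\nu_{t,t'},\qquad P(\chi t)=\int\chi^2\,d\nu_t\qquad\forall\chi\in C^\infty(\Gamma).
\]
For each Borel set $E$, the map $t\mapsto\nu_t(E)$ is a quadratic form bounded by $P$. Let $D_b$ be the set of bounded elements of $D$, and let $\mathcal A$ be the algebra $H^{1/2}(\Gamma)\cap L^\infty(\Gamma)$. Fix $F\in C_c^\infty(\R^2)$ with $0\leqslant F\leqslant1$ and $F=1$ on the unit disk. The maps $\xi\mapsto F(\xi/N)\xi$ are Lipschitz uniformly in $N>0$.

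\emph{Step 1: $D_b$ is dense in $D$.} Let $t\in D$, and let $t^{(l)}$ be its Fourier partial sums in arc length. Then $\|t-t^{(l)}\|_\Gamma^2\leqslant C/l$, and $\chi_l=F(t^{(l)}/N)$ has Lipschitz constant at most $Cl$. Consequently
\[
\iint\frac{|\chi_l(x)-\chi_l(x')|^2}{|x-x'|^2}\,|t-t^{(l)}|^2(x)\,ds\,ds'\leqslant Cl\,\|t-t^{(l)}\|^2_\Gamma\leqslant C.
\]
It follows that $\chi_lt=\chi_lt^{(l)}+\chi_l(t-t^{(l)})$ is bounded in $\HH$ for fixed $N$. It converges weakly to $F(t/N)t$, and $P(\chi_lt)\leqslant P(t)$. Thus $F(t/N)t\in D_b$ and $P(F(t/N)t)\leqslant P(t)$. As $N\to\infty$ these functions converge to $t$ weakly in $D$, which proves the claim.

\emph{Step 2: the measures $\nu_t$ for $t\in D_b$.} If $K$ is compact and polar, there are smooth $\chi_l$ with $0\leqslant\chi_l\leqslant1$, $\chi_l=1$ on $K$, and $\chi_l\to0$ in $H^{1/2}(\Gamma)$. Then $(1-\chi_l)t\rightharpoonup t$ in $\HH$, so $P(t)\leqslant\nu_t(\Gamma\setminus K)$. Hence $\nu_t$ is diffuse.

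For $\chi\in\mathcal A$, choose uniformly bounded smooth $\chi_l$ that converge to $\chi$ in $H^{1/2}(\Gamma)$ and q.e. Then $\chi_lt\rightharpoonup\chi t$ in $\HH$, and $\chi_lt$ is a Cauchy sequence for $P$. Lower semicontinuity gives $P(\chi t-\chi_lt)\to0$. Therefore
\begin{equation}\label{module}
\chi t\in D_b,\qquad \nu_{\chi t,t'}=\chi\,\nu_{t,t'}.
\end{equation}
Finally, $(1-F(t/\delta))t\rightharpoonup t$ as $\delta\to0$. So $P(t)\leqslant\nu_t(\{t\neq0\})$, which means
\begin{equation}\label{zeroset}
\nu_t(\{t=0\})=0.
\end{equation}

\emph{Step 3: the formula on $D$.} Choose $t_1,t_2,\ldots\in D_b$ dense in $D$, and let $V(x)$ be the span of the vectors $t_j(x)$. Every $t\in D$ satisfies $t(x)\in V(x)$ q.e. Let $\mu_0$ be a convergent sum of positive multiples of the $\nu_{t_j}$. It is diffuse, and $\nu_t\ll\mu_0$ for all $t\in D$.

Split $\Gamma$ into countably many Borel sets $E$, on each of which $V(x)$ has a basis $r_1(x),\dots,r_d(x)$ given by fixed members of the sequence $(t_j)$. Here $0\leqslant d\leqslant2$. On $E$ define
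\[
\beta\Big(x,\sum_ia_ir_i(x)\Big)=\sum_{i,j}a_ia_j\frac{d\nu_{r_i,r_j}}{d\mu_0}(x),\qquad \beta(x,\xi)=\infty\quad\text{for }\xi\notin V(x),
\]
using a version of the density matrix that is everywhere positive semidefinite. Let $\sigma=\det(r_i\cdot r_j)\in\mathcal A$, with $\sigma=1$ if $d=0$. For $t\in D_b$, Cramer's rule gives $c_i\in\mathcal A$ such that $\sigma t-\sum c_ir_i=0$ q.e.\ on $E$. By \eqref{module} and \eqref{zeroset},
\[
\sigma^2\nu_t=\sum_{i,j}c_ic_j\,\nu_{r_i,r_j}\quad\text{on }E.
\]
Since $\sigma>0$ on $E$, we obtain $P(t)=\int\beta(x,t)\,d\mu_0$ for $t\in D_b$. By Step 1 and q.e.\ convergence of subsequences, this holds for all $t\in D$.

\emph{Step 4: the domain.} Let $D'$ be the space of $t\in\HH$ with $t\in V$ q.e.\ and $\int\beta(x,t)\,d\mu_0<\infty$. We know that $D\subset D'$. For the converse we first prove:
\begin{quote}
If $v\in D'$ is bounded, $\chi_j\in\mathcal A$ and $\chi_jv\in D$ for $j\in\mathbb N$, and $v=0$ q.e.\ on $\bigcap_j\{\chi_j=0\}$, then $v\in D$.
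\end{quote}
Given $\delta>0$, choose an open set $O$ that contains the exceptional set and outside which $v$ and all $\chi_j$ are continuous. Take its capacity so small that some $p\in\mathcal A$ satisfies $0\leqslant p\leqslant1$, $p=1$ on $O$, and $\|p\|_{H^{1/2}}\leqslant\delta$. The set $K=\{|v|\geqslant\delta\}\setminus O$ is compact. Hence a finite sum $\chi=\sum_{j\leqslant J}\chi_j^2$ satisfies $\chi\geqslant c>0$ on $K$. The function $\theta=(1-p)(1-F(v/\delta))$ vanishes outside $K$. By \eqref{module},
\[
\theta v=\frac{\theta}{\max(\chi,c)}\,\chi v\in D.
\]
Moreover $P(\theta v)\leqslant\int\beta(x,v)\,d\mu_0$, and $\theta v\rightharpoonup v$ in $\HH$ as $\delta\to0$. So $v\in D$, as claimed.

Now let $t\in D'$ be bounded. For each $l$, the field $v=|t_l|^2t-(t\cdot t_l)t_l$ belongs to $D'$ and vanishes q.e.\ where $\dim V<2$. This is the set where all $\det(t_i,t_j)$ vanish. Since
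\[
\det(t_i,t_j)\,v=\det(v,t_j)\,t_i+\det(t_i,v)\,t_j\in D,
\]
the claim gives $v\in D$. Hence $|t_l|^2t\in D$ for every $l$. As $t=0$ q.e.\ where all $t_l$ vanish, a second use of the claim gives $t\in D$. For unbounded $t\in D'$, apply this to $F(t/N)t$ and use lower semicontinuity. Thus $D=D'$.

\emph{Step 5: conclusion.} For each diffuse measure $\lambda$, the fields $t\in\HH$ with $t\in V$ $\lambda$-a.e.\ form a closed subspace. The intersection of all these subspaces is $\{t\in V\text{ q.e.}\}$. Since $\HH$ is separable, countably many of them have the same intersection. Let $\mu_1$ be a convergent positive combination of the corresponding measures. Put $\mu=\mu_0+\mu_1$, and multiply $\beta(x,\cdot)$ on $V(x)$ by $d\mu_0/d\mu$. Then \eqref{Qform} holds on all of $\HH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take the subsequence and the form $Q$ from Lemma \ref{local}. By Lemma \ref{repr}, $Q\in\QQ(\Omega)$. Fix $y_d$, and let $\Phi_k$ and $\Phi$ be the dual functionals. For any $w_k\to w$,
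\[
\Phi_k(w_k)=\|g+y_d\|_\Omega^2+\|g_k-g\|^2+\alpha^{-1}\|t_k\|_{\Gamma_k}^2+o(1).
\]
The minimizers of $\Phi_k$ are bounded. By parts (i) and (ii) of Lemma \ref{local}, each of their cluster points minimizes $\Phi$, and $\min\Phi_k\to\min\Phi$. Lemmas \ref{compact} and \ref{dual} now give the result.
\end{proof}

\section{Limits of Stokes Dirichlet boundary control in the energy space}\label{S4}

No relaxation occurs for the second problem.

\begin{theorem}\label{energy}
Let $\Omega_k\to\Omega$ be admissible domains, and let $y_k$ and $y$ be the optimal states of \eqref{P12} on $\Omega_k$ and $\Omega$ for the same target. Then the zero extensions of $y_k$ and $\nabla y_k$ converge strongly in $L^2(\R^2)$ to those of $y$ and $\nabla y$. The optimal values also converge.
\end{theorem}
\begin{proof}
By extending its stream function, extend $y$ to a solenoidal field $\tilde y\in H^1(\R^2)^2$. Let $v_k$ be the Stokes flow in $\Omega_k$ with boundary values $\tilde y$. It minimizes the Dirichlet integral among solenoidal fields with these values, so
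\[
\|\nabla v_k\|_{\Omega_k}\leqslant\|\nabla\tilde y\|_{\Omega_k}\to\|\nabla y\|_\Omega .
\]
The fields $v_k-\tilde y\in H_0^1(\Omega_k)^2$ are bounded in $H^1(\R^2)^2$. Any weak cluster point is a Stokes flow in $H_0^1(\Omega)^2$, hence zero. So they converge to zero in $L^2$. It follows that the upper limit of the optimal values on $\Omega_k$ is at most the optimal value on $\Omega$.

In particular, $\|y_k\|_{H^1(\Omega_k)}$ is bounded. Along a subsequence the zero extensions of $y_k$ and $\nabla y_k$ converge weakly to those of $v$ and $\nabla v$, where $v\in H^1(\Omega)^2$ is a Stokes flow. By lower semicontinuity $v$ is optimal, so $v=y$. Both terms of the objective then converge, which gives strong convergence.
\end{proof}

\section{Approximation by Lipschitz graphs}\label{S5}

An open rectangle $U=I\times J$, in suitably rotated coordinates, is called a \emph{Lipschitz chart} for $\Omega_k\to\Omega$ if, for large $k$,
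\[
\Omega_k\cap U=\{x\in U:x_2>h_k(x_1)\},\qquad \Omega\cap U=\{x\in U:x_2>h(x_1)\}.
\]
Here the $h_k$ are required to be uniformly Lipschitz, to take values in a fixed compact subset of $J$, and to converge uniformly to $h$.

\begin{theorem}\label{perimeter}
Suppose $\Omega_k\to\Omega$ and $\Gamma$ is covered by Lipschitz charts. The following are equivalent:
\begin{itemize}
\item[(i)] $|\Gamma_k|\to|\Gamma|$.
\item[(ii)] For every target, the optimal states of \eqref{P0} on $\Omega_k$ converge strongly in $L^2$ to the optimal state on $\Omega$.
\item[(iii)] The same holds with weak convergence.
\end{itemize}
\end{theorem}

The perimeter enters through pairs that consist of a pressure alone.

\begin{lemma}\label{chart}
Let $U$ be a Lipschitz chart and $\chi\in C_c^\infty(U)$. If $w_k\to0$, then $\|\chi t_k\|_{\Gamma_k}\to0$. Moreover, along a subsequence as in Lemma \ref{local},
\begin{equation}\label{length}
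Q(\chi n)=\lim\int_{\Gamma_k}\chi^2\,ds .
\end{equation}
\end{lemma}
\begin{proof}
On the graph, $n\,ds=(h_k'-i)\,dx_1$. Regard traces as functions of $x_1$. Taking imaginary parts in the last two limits of \eqref{three}, we see that if $w_k\to w$, then
\begin{equation}\label{graph}
f_k(h_k'-i),\qquad \omega_k^2,\qquad q_k^2-\omega_k^2+2q_k\omega_kh_k'
\end{equation}
converge in $\mathcal D'(I)$ to the corresponding expressions for $w$ and $h$. If $w=0$, the second expression gives $\omega_k\to0$ in $L^2_{\rm loc}(I)$. The third then gives $q_k\to0$ in $L^2_{\rm loc}(I)$. This proves the first assertion.

The restriction of $(0,-\chi)$ to $\Omega_k$ has traction $\chi n$, and its source converges strongly. So $Q(\chi n)\leqslant\liminf\int_{\Gamma_k}\chi^2$ by Lemma \ref{local}(i). Let $w_k$ be a sequence from Lemma \ref{local}(ii) with the same limit. By the first assertion, $t_k-\chi n$ tends to zero in $L^2(\Gamma_k\cap\operatorname{supp}\chi)$. Hence $Q(\chi n)\geqslant\limsup\int_{\Gamma_k}\chi^2$.
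\end{proof}

\begin{proof}[Proof of Theorem \ref{perimeter}]
Clearly (ii) implies (iii). If (iii) holds, then every subsequential limit form equals $Q_0$, by Corollary \ref{strict}. Summing \eqref{length} over finitely many cutoffs with $\sum\chi_j^2=1$ near $\Gamma$ gives (i).

Assume (i). We apply Lemma \ref{mosco}. Condition (M1) is \eqref{lsc}. For (M2), take $w\in X(\Omega)$. Let $w_k\in X(\Omega_k)$ have source $g|_{\Omega_k}$, and let $q_k$ have the same mean as $q$ on a fixed disk compactly contained in $\Omega$.

This sequence is bounded. Otherwise a subsequence of $w_k/\|t_k\|_{\Gamma_k}$ would converge to a pair with zero source and zero mean pressure on the disk, that is, to zero. By Lemma \ref{chart} its tractions would tend to zero, although they have norm one. Lemma \ref{compact} now gives $w_k\to w$.

Length is lower semicontinuous in each chart. So (i) implies that the length measures of $\Gamma_k$ converge weakly to that of $\Gamma$. Since $p\mapsto\sqrt{1+p^2}$ is uniformly convex on bounded sets, we get $h_k'\to h'$ in $L^2_{\rm loc}(I)$ in each chart. The first expression in \eqref{graph} then shows that $f_k\rightharpoonup f$ in $L^2(I)$. The second shows that $\omega_k\to\omega$ strongly in $L^2_{\rm loc}(I)$, and the third shows the same for $q_k$. A partition of unity gives $\|t_k\|_{\Gamma_k}\to\|t\|_\Gamma$. Thus (M2) holds, and (ii) follows.
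\end{proof}

\section{Construction of the domains}\label{S6}

For a smooth admissible domain $G$, let $\RR(G)$ be the set of $Q\in\QQ(G)$ such that $S(G_k)\to S(G,Q)$ strongly for some smooth admissible $G_k\to G$. We will show that $\RR(\Omega)=\QQ(\Omega)$. The strong operator topology is metrizable on bounded sets, so a diagonal argument gives the following closure property for smooth domains:
\begin{equation}\label{closure}
G_k\to G,\quad Q_k\in\RR(G_k),\quad S(G_k,Q_k)\to S(G,Q)\text{ strongly}\qquad\Longrightarrow\qquad Q\in\RR(G).
\end{equation}

The construction uses two scales. A deep slot adds a multiple of the squared pressure to the dual functional. Near a sharp crest, the pressure is a linear combination of the pressure and the vorticity seen from far away. Slots placed on crests therefore add the square of such a combination.

\subsection{Periodic walls}

A \emph{profile} is a smooth embedded curve $\Sigma$ in the $\zeta$-plane that is $2\pi$-periodic in $\zeta_1$ and meets each line $\zeta_1\in2\pi\mathbb Z$ exactly once, transversally. Let $Y$ be the region above it, $\nu$ the outer normal of $Y$, and $\Sigma_0$ one period. A \emph{weight} is a smooth periodic function $m\geqslant0$ on $\Sigma$.

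We recall the usual boundary layer problem; cf.\ \cite{JM}. For each smooth periodic field $u$ on $\Sigma$ there is a unique periodic Stokes flow $(v,p)$ in $Y$ with $v=u$ on $\Sigma$, finite Dirichlet integral per period, and $p\to0$ at infinity. This follows from the Lax--Milgram lemma, after a constant field is subtracted to remove the flux. Fourier expansion in $\zeta_1$ shows that $v$ has a limit $u^\infty\in\R^2$, and that $v-u^\infty$ and $p$ decay exponentially with all derivatives.

Adding $(-\zeta_2,0)$ to the solution with data $(\zeta_2,0)$ gives a Stokes flow $(\curl\Psi,\Pi)$ with
\[
\Psi=|\nabla\Psi|=0\ \text{ on }\Sigma,\qquad \Psi=-\tfrac12\zeta_2^2+c_1\zeta_2+c_0+\Psi^*,
\]
where $\Psi^*$ and $\Pi$ are periodic and decay exponentially. The function $f_Y=\Pi+i\Delta\Psi$ is holomorphic and tends to $-i$. For $\xi\in\R^2$, the flow $(\xi_1\curl\Psi,\xi_2+\xi_1\Pi)$ has traction $t^\xi=-(\xi_2+\xi_1f_Y)\nu$. Green's formula on one period gives
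\begin{equation}\label{recip}
\frac1{2\pi}\int_{\Sigma_0}u\cdot t^\xi=u^\infty\cdot\xi .
\end{equation}
Define the \emph{cell form}
\begin{equation}\label{cell}
M(\xi)=\frac1{2\pi}\int_{\Sigma_0}\big(|t^\xi|^2+m\,(t^\xi\cdot\nu)^2\big)=\frac1{2\pi}\int_{\Sigma_0}\big(|\xi_2+\xi_1f_Y|^2+m\,(\xi_2+\xi_1\Pi)^2\big).
\end{equation}
Cauchy's theorem for $(\xi_2+\xi_1f_Y)^2$ shows that $M(\xi)\geqslant|\xi|^2$. A flat profile with $m=0$ gives equality.

Let $G$ be a smooth admissible domain. Near $\partial G$ use the coordinates $x=\gamma(s)-\eta\,n(s)$, where $\gamma'=\tau$. Note that $\bar\tau t=(\omega,q)$ by \eqref{complex}. Divide $\partial G$ into finitely many arcs, and assign a profile and a weight to each. Let $M(s,\cdot)$ be the resulting piecewise constant field of cell forms.

For $\eps=1/k$ put $\zeta=(s,\eta)/\eps$. Over each arc define $G_k$ by $\zeta\in Y$, using the complete periods at distance at least $\eps$ from the endpoints. Close the gaps by smooth graphs of height $O(\eps)$. Then $G_k$ is smooth and admissible for large $k$, and $G_k\to G$. Let $m_k\geqslant0$ be a continuous function on $\partial G_k$ that equals $m(\zeta)$ on the periodic parts.

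\begin{lemma}\label{homog}
Let
\[
Q_k(t)=\int_{\partial G_k}\big(|t|^2+m_k(t\cdot n)^2\big),\qquad Q(t)=\int_{\partial G}M(s,\bar\tau t)\,ds .
\]
Then $S(G_k,Q_k)\to S(G,Q)$ strongly.
\end{lemma}
\begin{proof}
We verify the hypotheses of Lemma \ref{mosco}. Let $\kappa(\eta)$ be a cutoff that equals one near zero and is supported in the coordinate neighborhood. We use the following consequence of the chain rule. In the frame $(\tau,-n)$, the leading term of a derivative of a function of $\zeta$ is the same as for a straight boundary. The other terms, including those from derivatives of smooth factors depending on $(s,\eta)$, carry an additional factor $O(\eps(1+|\zeta_2|))$.

\emph{Proof of (M2).} Let $\xi(s)$ be smooth and vanish near the endpoints of the arcs. The pair
\[
\psi=-\tfrac12\,\xi_1(s)\kappa(\eta)\eta^2,\qquad q=\xi_2(s)\kappa(\eta)
\]
has traction $\tau\xi$. Such tractions are dense in $H^{1/2}(\partial G)^2$ because points are polar. So the sums of these pairs and compactly supported pairs are dense in $X(G)$. The compactly supported part needs no change. For the pair above, set
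\[
\psi_k=\eps^2\xi_1\kappa\,\Psi(\zeta),\qquad q_k=\kappa\,\big(\xi_2+\xi_1\Pi(\zeta)\big).
\]
This defines $w_k\in X(G_k)$ for large $k$. Since $(\curl\Psi^*,\Pi)$ is a Stokes flow, the terms of order $\eps^{-1}$ in $g_k$ cancel. Thus $g_k$ differs from the smooth extension of $g$ by $O(\eps+e^{-c|\eta|/\eps})$, and $\|g_k-g\|\to0$. On $\partial G_k$ we have
\[
t_k=T_k+O(\eps),\qquad T_k:=\tau(s)\,t^{\xi(s)}(\zeta).
\]
Periodic averaging gives $\lim Q_k(t_k)=\lim Q_k(T_k)=\int M(s,\xi)\,ds$.

\emph{Proof of (M1).} Let $w_k\to w$. Let $\chi(s)$ be smooth and supported inside one arc, and let $u$ be a smooth periodic field on its profile. We claim that
\begin{equation}\label{twoscale}
\int_{\partial G_k}\chi\,(\tau u(\zeta))\cdot t_k\to\int_{\partial G}\chi\,(\tau u^\infty)\cdot t .
\end{equation}
For the constant field $u^\infty$ this is the first limit in \eqref{three}. For the remainder, let $(v,p)$ be the boundary layer flow with data $u$, and put
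\[
V_k=\chi\kappa\,\tau\,(v(\zeta)-u^\infty),\qquad p_k=\eps^{-1}\chi\kappa\,p(\zeta).
\]
The leading terms cancel again, so
\[
|V_k|+|\nabla\cdot V_k|+\eps\,|{-\Delta V_k}+\nabla p_k|\leqslant Ce^{-c|\eta|/\eps}.
\]
Green's formula gives
\[
(t_k,V_k)_{\partial G_k}=(z_k,-\Delta V_k+\nabla p_k)_{G_k}-(q_k,\nabla\cdot V_k)_{G_k}-(g_k,V_k)_{G_k}.
\]
The last two terms are $O(\eps^{1/2})$. Since $z_k$ vanishes for $\eta<-C\eps$, we have $|z_k|^2\leqslant(|\eta|+C\eps)\int|\partial_\eta z_k|^2d\eta$. Hence the first term is also $O(\eps^{1/2})$. This proves \eqref{twoscale}.

Apply \eqref{twoscale} to $u_j=t^{e_j}+m(t^{e_j}\cdot\nu)\nu$, $j=1,2$. By \eqref{recip}, $u_j^\infty\cdot\xi=M(e_j,\xi)$. The normal of $\partial G_k$ is $\tau\nu+O(\eps)$ on the periodic parts. With $\xi(s)$ and $T_k$ as above, we conclude that $Q_k(T_k,t_k)\to\int M(s,\xi,\bar\tau t)\,ds$. Therefore
\[
\liminf Q_k(t_k)\geqslant\lim\big(2Q_k(T_k,t_k)-Q_k(T_k)\big)=\int\big(2M(s,\xi,\bar\tau t)-M(s,\xi)\big)\,ds .
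\]
Letting $\xi\to\bar\tau t$ in $L^2(\partial G)^2$ gives (M1).
\end{proof}

\subsection{Slots and crests}

\begin{lemma}\label{slots}
There are profiles $\Sigma^L$ whose cell forms, with $m=0$, satisfy $\pi M_L(\xi)/L\to\xi_2^2$ as $L\to\infty$.
\end{lemma}
\begin{proof}
In the period $0<\zeta_1<2\pi$, let $Y$ be the union of $\{\zeta_2>0\}$ and the slot $\{|\zeta_1-\pi|<1,\ \zeta_2>-L\}$. Round the four corners in a way independent of $L$, so that horizontal sections remain intervals centered at $\zeta_1=\pi$. Then $|\Sigma_0|=2L+O(1)$. By \eqref{cell}, it suffices to bound $\|f_Y\|_{\Sigma_0}$ independently of $L$.

Let $\theta(\zeta_2)$ be smooth, equal to zero for $\zeta_2<1$ and to one for $\zeta_2>2$. The field $\curl\Psi+(\zeta_2\theta,0)$ vanishes on $\Sigma$ and solves the Stokes equations with a fixed force supported in $1\leqslant\zeta_2\leqslant2$. By Poincar\'e's inequality on $(0,2\pi)\times(0,2)$, its Dirichlet integral per period is bounded independently of $L$.

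The local $H^2\times H^1$ estimates on patches of unit size have constants independent of $L$. Summing them, we bound $\Delta\Psi$ and $\nabla f_Y$ in $L^2$ on the part of the period below $\zeta_2=1/2$. By uniqueness and reflection, $\Pi$ is odd about $\zeta_1=\pi$. Poincar\'e's inequality on horizontal sections then bounds $\Pi$ in $L^2$ on the same set. The trace inequality, again applied on unit patches, completes the proof.
\end{proof}

The next flow is explicit. Conformal mapping solutions for shear flow over such walls go back to Richardson \cite{Ri}.

\begin{lemma}\label{crests}
For every $c\in\R$ there is a profile on which $\Pi$ takes the value $c$.
\end{lemma}
\begin{proof}
For $0<b<1$ let $\varphi(\sigma)=\sigma+ibe^{i\sigma}$ on the half-plane $\sigma_2\geqslant0$. Its derivative $1-be^{i\sigma}$ has positive real part. So $\varphi$ maps conformally onto the region above a smooth periodic graph. Define $\Psi$ by
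\[
\Psi(\varphi(\sigma))=-\tfrac12\sigma_2^2+\tfrac{b^2}4\big(e^{-2\sigma_2}-1+2\sigma_2\big).
\]
Then $\Psi$ and its gradient vanish on $\Sigma$, it has the required behavior at infinity, and
\[
-\Delta\Psi=\frac{1-b^2e^{-2\sigma_2}}{|1-be^{i\sigma}|^2}=\operatorname{Re}\frac{1+be^{i\sigma}}{1-be^{i\sigma}}
\]
is harmonic. Hence $\Psi$ is the cell solution, and
\begin{equation}\label{trochoid}
f_Y=-i\,\frac{1+be^{i\sigma}}{1-be^{i\sigma}},\qquad \Pi|_\Sigma=\frac{2b\sin\sigma}{1-2b\cos\sigma+b^2}.
\end{equation}
The range of $\Pi|_\Sigma$ is the interval $|c|\leqslant2b/(1-b^2)$. It contains any given $c$ when $b$ is close to one.
\end{proof}

\begin{lemma}\label{weights}
Let $G$ be smooth and admissible, and let $B$ be a continuous field of symmetric positive semidefinite matrices on $\partial G$. Then the form $\int_{\partial G}(|t|^2+t\cdot Bt)\,ds$ belongs to $\RR(G)$.
\end{lemma}
\begin{proof}
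We identify a field $M(s,\cdot)\geqslant|\cdot|^2$ with the form $\int M(s,\bar\tau t)\,ds$. If such fields are uniformly bounded and converge weakly$^*$, then (M1) and (M2) hold on the fixed domain $G$, because $H^{1/2}(\partial G)$ embeds compactly in $L^2(\partial G)$.

Suppose $\RR(G)$ contains all piecewise constant fields with values in a set $\mathcal M$. By alternating rapidly between finitely many values and using \eqref{closure}, we see that it contains those with values in the convex hull of $\mathcal M$. By uniform approximation, it then contains all continuous fields with values in the closed convex hull.

First let $\mathcal M$ be the set of cell forms with $m=0$. The hypothesis holds by Lemma \ref{homog}. For $\lambda\geqslant0$, Lemma \ref{slots} gives
\[
(1-\pi\lambda/L)\,|\xi|^2+(\pi\lambda/L)\,M_L(\xi)\to|\xi|^2+\lambda\xi_2^2 .
\]
Hence $\int(|t|^2+m(t\cdot n)^2)$ belongs to $\RR(G)$ for every continuous $m\geqslant0$. This holds on every smooth admissible domain, and in particular on the domains $G_k$ of Lemma \ref{homog}.

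By that lemma and \eqref{closure}, we may therefore take for $\mathcal M$ the set of all cell forms, with arbitrary weights. Given $c\in\R$, choose a profile and a point on it where $\Pi=c$. Let $m$ have integral $2\pi N$ per period and concentrate at this point as $N\to\infty$. By \eqref{cell}, $M(\xi)/N\to(\xi_2+c\xi_1)^2$. As before, the closed convex hull of $\mathcal M$ contains $|\xi|^2+\lambda(\xi_2+c\xi_1)^2$ for all $\lambda\geqslant0$. The closed convex cone generated by these squares consists of all positive semidefinite forms on $\R^2$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Suppose first that $\beta(x,\xi)=\xi\cdot B(x)\xi$ with $B$ bounded. Let $\rho_k$ be even nonnegative mollifiers in arc length. Put $B_k=\rho_k*(B\mu)$ and $Q_k(t)=\int(|t|^2+t\cdot B_kt)\,ds$. By Lemma \ref{weights}, $Q_k\in\RR(\Omega)$. Jensen's inequality gives
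\[
Q_k(t)\geqslant\|t\|_\Gamma^2+\int\beta(x,\rho_k*t)\,d\mu .
\]
If $t_k\rightharpoonup t$ in $\HH$, then also $\rho_k*t_k\rightharpoonup t$. So (M1) follows from weak lower semicontinuity. For smooth $t$ we have $Q_k(t)\to Q(t)$. Smooth fields are dense in the domain of $Q$, as one sees by truncating and then mollifying, since $\mu$ is finite and diffuse. Hence (M2) holds, and $Q\in\RR(\Omega)$ by \eqref{closure}.

For general $\beta$, the forms
\[
\beta_k(x,\xi)=\inf_{\xi'\in\R^2}\big\{\beta(x,\xi')+k|\xi-\xi'|^2\big\}
\]
are given by bounded $\mu$-measurable matrix fields and increase to $\beta$. The associated forms $Q_k\in\RR(\Omega)$ increase to $Q$. Condition (M2) holds with constant sequences. Condition (M1) follows from $\liminf_kQ_k(t_k)\geqslant Q_l(t)$ for each $l$. Thus $Q\in\RR(\Omega)$, which proves the statement for smooth domains.

Finally, polygons inscribed in a smooth domain, with sides tending to zero, satisfy the hypothesis and condition (i) of Theorem \ref{perimeter}. One more diagonal argument replaces the smooth domains by polygons. The optimal values converge by Lemma \ref{dual}.
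\end{proof}

\section{Examples}\label{S7}

In each example below $\Omega$ is an arbitrary bounded, smooth, simply connected domain. By Theorem \ref{energy}, the solutions of the energy space problem on the same sequences converge to the correct limit.

\begin{example}[Prescribed costs]
Let $A$ be a measurable field of symmetric matrices with $cI\leqslant A\leqslant I$ for some $c>0$. Taking $\mu=ds$ and $\beta(x,\xi)=\xi\cdot(A^{-1}-I)\xi$ gives
\[
C_Q(u)=\int_\Gamma u\cdot Au\,ds
\]
on $\bm V^0(\Gamma)$, and $C_Q=\infty$ for all other controls. By Theorem \ref{main}(b), this anisotropic problem is a limit of the unweighted problems \eqref{P0} on polygons. The choice $A=\theta I$ replaces $\alpha$ by any smaller positive number.

If instead $\beta(x,\xi)=\infty$ for all $\xi\neq0$, then $C_Q=0$. The optimal states then converge to the $L^2$ projection of $y_d$ onto the Stokes flows in $\Omega$. The regularization disappears although $\alpha$ is fixed.
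\end{example}

\begin{example}[Pixel domains]
Let $\Omega_k$ be the interior of the union of the closed squares of the grid $k^{-1}\mathbb Z^2$ that lie in $\Omega$. For large $k$ this is an admissible polygon, and $\Omega_k\to\Omega$. Near a point where the tangent of $\Gamma$ is not parallel to an axis, $\Gamma_k$ is a monotone staircase. In diagonal coordinates we obtain a Lipschitz chart with $|h_k'|=1$ and $|h'|<1$. By \eqref{length}, every limit form satisfies
\[
Q(\chi n)=\int_\Gamma\chi^2\big(|n_1|+|n_2|\big)\,ds>Q_0(\chi n)
\]
for cutoffs $\chi$ in this chart that do not vanish identically on $\Gamma$. Here $n_1,n_2$ are the components along the grid axes.

So no subsequence converges to the original problem. By Corollary \ref{strict}, each limit problem has a different optimal state and a strictly smaller value for all targets outside a proper closed subspace. This concerns the exact solutions on $\Omega_k$, so solving those problems more accurately does not remove the error.
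\end{example}

\begin{example}[An explicit limit]
Use the profile of Lemma \ref{crests} along the whole boundary, with $m=0$. By \eqref{cell}, \eqref{trochoid} and Lemma \ref{homog}, the limit cost is
\[
C_Q(u)=\int_\Gamma\Big(\frac{(u\cdot\tau)^2}{a_b}+\frac{(u\cdot n)^2}{\ell_b}\Big)ds,
\]
where
\[
a_b=\frac1{2\pi}\int_0^{2\pi}\frac{|1+be^{i\sigma}|^2}{|1-be^{i\sigma}|}\,d\sigma,\qquad \ell_b=\frac1{2\pi}\int_0^{2\pi}|1-be^{i\sigma}|\,d\sigma .
\]
The number $\ell_b$ is the ratio of the length of the rough wall to that of the smooth one. As $b\to1$, the crests sharpen into cusps, $\ell_b\to4/\pi$, and $a_b\to\infty$. Tangential control thus becomes arbitrarily cheap while the length ratio stays bounded.
\end{example}

\end{document}
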